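# Error Exponents of Low-Density Parity-Check Codes under Iterative Decoding on the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the probability, averaged over a low-density parity-check (LDPC) ensemble, that belief propagation on the binary erasure channel leaves at least a given positive fraction of the bits erased. The formula is finite-dimensional. It is proved at every noise level, for all bounded degree distributions with bit degrees at least 2 and check degrees at least 3. For regular codes with bit degree $\ell$ and check degree $\ell<k\le e^{\ell/10}$, we also obtain the exact block error exponent of a typical code, from the threshold down to any fixed positive fraction of it, provided $\ell$ is large enough.

## I. Introduction

LDPC codes owe their practical success to *belief propagation* (BP). On the *binary erasure channel*, which erases each of the $N$ bits independently with probability $p$, BP repeatedly solves a parity check containing a single unknown. It halts on the *core*, the largest set of erased bits that no check meets exactly once. Density evolution gives a threshold $p_d$: with high probability, the size $N_c$ of the core is $o(N)$ for $p<p_d$ and of order $N$ for $p>p_d$ [1, 2]. It does not say how rare failures are below $p_d$.

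For a code $\mathcal C$ drawn from an ensemble and a noise $\xi$, we consider an *average* and a *typical* exponent (logarithms are natural):

$$E_{\rm av}(p,\sigma)=-\lim_{N\to\infty}\frac1N\log\mathbb E_{\mathcal C}\,\mathbb P_\xi(N_c\ge\sigma N),\qquad E_{\rm typ}(p)=-\lim_{N\to\infty}\frac1N\mathbb E_{\mathcal C}\log\mathbb P_\xi(N_c>0).$$

The cutoff $\sigma>0$ plays the role of expurgation. Without it, a few bad codes make the average decay only polynomially.

Mora and Rivoire [3, 4] used the heuristic cavity method to predict such exponents under maximum-likelihood decoding, and singled out BP as the more interesting case left open. For BP, the literature offers exact finite-length recursions [5], scaling laws within $O(N^{-1/2})$ of the threshold [6, 7], and union bounds over stopping sets [8, 9]. None of these gives the exponent at a fixed distance from $p_d$.

Theorem 1 gives $E_{\rm av}(p,\sigma)$ for all $p,\sigma\in(0,1)$ and all bounded degree distributions with bit degrees at least 2 and check degrees at least 3. It rests on an explicit finite-length bound, which we show to be exponentially tight. Theorem 2 gives $E_{\rm typ}(p)$ on $[\epsilon p_d,p_d)$ for regular codes with $\ell\ge\ell_0(\epsilon)$ and $\ell<k\le e^{\ell/10}$.

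## II. Thermodynamic formalism

The ensemble has $Nv_\ell$ bits with $\ell$ sockets and $Nc_k$ checks with $k$ sockets, for finitely many degrees. The $n=\bar\ell N$ sockets on each side are matched uniformly, where $\bar\ell=\sum\ell v_\ell=\sum kc_k$.

It costs nothing to let each check recover up to $\tau\ge1$ erasures. A check is *light* for a set of bits if between 1 and $\tau$ of its sockets are attached to that set. A *stopping set* is a set with no light check. The decoder recovers bits attached to light checks until it reaches the core, which is the largest erased stopping set. LDPC codes correspond to $\tau=1$. When all bits have degree 2, the core is the $(\tau+1)$-core of a percolated random graph.

A set containing $Nu_\ell$ bits of each degree $\ell$ has *profile* $\mathbf u=(u_\ell)$, with $0\le u_\ell\le v_\ell$. Put $u=\sum u_\ell$ and $q=\sum\ell u_\ell/\bar\ell$. For $a,b>0$ let

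$$f_k=\sum_{d\le\tau}\binom kd a^d+\sum_{d>\tau}\binom kd b^d .\tag{1}$$

With $h$ the binary entropy and $\zeta\in[0,1]$, define the *potential*

$$\begin{aligned}\phi={}&\sum_\ell\Big[v_\ell h(u_\ell/v_\ell)+u_\ell\log p+(v_\ell-u_\ell)\log(1-p\zeta^\ell)\Big]+\sum_kc_k\log f_k\\&-\bar\ell\,\big[h(q)+q\log b+(1-q)\log(1+a-a\zeta)\big],\end{aligned}$$

and set

$$\Lambda(\mathbf u)=-\inf_{0<a\le b}\ \max_{0\le\zeta\le1}\phi .$$

The choice $a\to0$ gives the union bound over stopping sets. A positive $a$ accounts for the requirement that all the other bits be decoded.

The potential has a finite-length counterpart. For a nonempty set $U$ of bits with $m$ sockets, write $m'=n-m$, $F_0=\prod_kf_k^{Nc_k}$, $\Theta(\zeta)=\prod_{v\notin U}(1-p\zeta^{\ell_v})$, and

$$B(U)=\frac{p^{|U|}F_0}{\binom nm b^m}\ \max_{0\le\zeta\le1}\frac{\Theta(\zeta)}{(1+a-a\zeta)^{m'}} .\tag{2}$$

By Stirling's formula, the sum of $B(U)$ over the sets of a given profile is $\exp[N\max_\zeta\phi+O(\log N)]$.

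**Theorem 1.** *Assume that all bit degrees are at least 2 and all check degrees are at least $\tau+2$. Let $p,\sigma\in(0,1)$. For all $N$, all nonempty $U$ and all $a,b>0$,*

$$\mathbb P_{\mathcal C,\xi}(\text{core}=U)\le(1+na)\,B(U).\tag{3}$$

*The average exponent exists, and*

$$E_{\rm av}(p,\sigma)=\min_{\mathbf u:\ u\ge\sigma}\Lambda(\mathbf u).\tag{4}$$

## III. The tilted decoder

We reveal the code as the decoder proceeds, as in [1], and compare this process with a biased one. The latter runs in continuous time, a device used for typical cores in [10].

### A. An exact change of measure

Give each bit an independent *mark* in $[0,1]$ with distribution function $y^{\ell_v}$. List the received bits first, in a fixed order, and then the erased bits by decreasing marks. Each bit occupies $\ell_v$ consecutive steps. Each step matches one of its sockets to a check socket, which is then removed. The first step of an erased bit is a *pivot*.

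At a pivot we remove the first socket, in a fixed order, among the checks that have between 1 and $\tau$ sockets left. If there is none, we stop. At any other step $i$ we remove one of the $n-i+1$ remaining sockets uniformly. This reproduces the decoder: the bit attached to a given check socket is chosen proportionally to its degree, and so is the bit with the largest mark.

Fix $U$. A *schedule* $\omega$ consists of the erasure pattern $\xi$ outside $U$ and an ordering of its erased bits. Let $\Pi\subset\{1,\dots,m'\}$ be its pivots and $\ell_i$ the degree of the bit at pivot $i$. Steps after $m'$ are treated as non-pivots, which does not affect the earlier steps. For an integer $j\ge0$, set

$$g_i=j+m'-i+1,\qquad W_j(\omega)=\mathbb P(\xi)\prod_{i\in\Pi}\frac{\ell_i}{g_i},\qquad G_j=\prod_{i\le m',\,i\notin\Pi}g_i .$$

Here $W_j(\omega)$ is the probability that $\omega$ occurs and that the marks of its erased bits all exceed an extra independent mark with distribution function $y^j$. In particular, $\omega$ occurs with $U$ erased and listed last with probability $\mathbb P(\omega)=p^{|U|}W_m(\omega)$.

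A *history* $\mathfrak h$ is a possible sequence of removed sockets. If it has $m'$ steps, then for every $j$,

$$\mathbb P(\omega,\mathfrak h)=p^{|U|}\frac{m!}{n!}\,\mathbb P(\xi)\prod_{i\in\Pi}\ell_i=\frac{p^{|U|}}{\binom nm}\binom{j+m'}{j}\frac{W_j(\omega)}{G_j}.\tag{5}$$

Let $f_k(\theta)$ be (1) with its $d$-th term multiplied by $\theta^{k-d}$. Then $f_d'=df_{d-1}$, and $f_d(\theta)=(\theta+a)^d$ for $d\le\tau$.

In the *tilted decoder* $\mathbb Q(\cdot\mid\omega)$, the time $\theta$ decreases from 1 to 0. Each socket of a check with $d$ sockets left is removed at rate $f_{d-1}(\theta)/f_d(\theta)$. Pivots are executed instantly, by the same rule as before.

Let $F(\theta)$ be the product of the $f_d(\theta)$ over the checks, so that the total rate is $\rho=F'/F$. In the density of a trajectory, a waiting period or a random removal contributes the ratio of the new value of $F$ to the old one. A pivot divides $F$ by $\theta+a$ and contributes nothing. By telescoping, a given $\mathfrak h$ with $m'$ steps is the history at time 0 with probability

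$$\mathbb Q(\mathfrak h\mid\omega)=\frac{F_{\mathfrak h}(0)}{F_0}\,V,\qquad V=\int\prod_{i\in\Pi}(\theta_i+a)\prod_{i\notin\Pi}d\theta_i .\tag{6}$$

The integral is over $1=\theta_0\ge\dots\ge\theta_{m'}\ge0$, with $\theta_i=\theta_{i-1}$ at pivots.

**Lemma 1.** *The numbers $\pi_j=a^jG_jV/(1+a)^{j+m'}$ satisfy $\pi_j\le1\le\sum_{j\ge0}\pi_j$.*

*Proof.* Let $T_j$ be a sum of independent exponential variables with rates $g_i$, for $i\le m'$, $i\notin\Pi$. Let $T_j'$ be a further one with rate $j$ (infinite if $j=0$), and put $s_a=\log(1+1/a)$. The substitution $\theta+a=(1+a)e^{-s}$ gives

$$\pi_j=\Pr(T_j\le s_a<T_j+T_j')\le1 .$$

Comparing rates in increasing order shows that $T_j+T_j'$ stochastically dominates $T_{j-1}$. Hence $\pi_j\ge\Pr(T_j\le s_a)-\Pr(T_{j-1}\le s_a)$ for $j\ge1$, while $\pi_0=\Pr(T_0\le s_a)$. These bounds sum to 1. ∎

Combining (5) and (6),

$$\pi_j\,\mathbb P(\omega,\mathfrak h)=\frac{p^{|U|}F_0}{\binom nm F_{\mathfrak h}(0)}\binom{j+m'}{j}\frac{a^j}{(1+a)^{j+m'}}\,W_j(\omega)\,\mathbb Q(\mathfrak h\mid\omega).\tag{7}$$

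The two inequalities of Lemma 1 turn this identity into the two halves of Theorem 1.

### B. Upper bound on the probability

If the core is $U$, no check is light after $m'$ steps, so $F_{\mathfrak h}(0)=b^m$. Sum (7) over these histories, over $\omega$ and over $j$. We have $\sum_\omega W_0=1$ and $\sum_\omega W_j=\int_0^1\Theta(\zeta)\,d(\zeta^j)$ for $j\ge1$. Also,

$$\Gamma(\zeta):=\sum_{j\ge0}\binom{j+m'}{j}\frac{(a\zeta)^j}{(1+a)^{j+m'}}=\frac{1+a}{(1+a-a\zeta)^{m'+1}} .$$

Since $\Gamma(0)+\int\Theta\,d\Gamma$ is at most $1+(m'+1)a$ times the maximum in (2), we obtain (3).

The function $\Lambda$ is a supremum of continuous functions on a compact set. Its minimum in (4) is therefore attained, and finitely many pairs $(a,b)$ suffice to bound all profiles to any given accuracy. As there are polynomially many profiles, the exponent is at least this minimum.

### C. Lower bound on the probability

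*Step 1: almost stopping is enough.* Let $\mathcal E_\epsilon$ be the event that some set of at least $(\sigma-\epsilon)N$ erased bits has at most $\epsilon N$ sockets in light checks. Enlarge this set, if necessary, to a set $U'$ with $\lceil\sigma N\rceil$ bits.

On the check side, empty the light checks. Then fill checks one at a time, nonempty ones first, until the occupied sockets are as many as the sockets of $U'$. If the last check is left light, all the other nonempty checks are full, and we move one socket to it from each of at most $\tau$ of them. Since $k\ge\tau+2$, no light check remains.

Thus $U'$ becomes an erased stopping set after changing at most $e_0=O(\epsilon N)$ edges and erasure states. Now rematch $e_0$ uniformly chosen edges at random, and resample the noise on $e_0$ uniformly chosen bits. This preserves the law of $(\mathcal C,\xi)$. It produces the required change with probability at least $\binom n{e_0}^{-2}(p/2)^{e_0}$. Hence

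$$\mathbb P(N_c\ge\sigma N)\ge e^{-O(\epsilon\log(1/\epsilon))N}\,\mathbb P(\mathcal E_\epsilon).\tag{8}$$

*Step 2: a curve of parameters.* Fix a profile with $u\ge\sigma$ and a set $U$ with this profile, ignoring roundings of order 1. If $q=1$, then $\Lambda=-\log p$ and it suffices to erase every bit. Assume $q<1$.

The function $\Theta^{1/m'}$ is a weighted geometric mean of the strictly concave functions $(1-p\zeta^\ell)^{1/\ell}$. The maximizer $\zeta=\zeta(a)$ in (2) is therefore unique and continuous in $a$. It is positive because $\ell\ge2$, and it equals 1 for $a\ge p/(1-p)$. Choose $b$ so that the initial rate satisfies

$$\rho_0:=N\sum_kc_k\frac{f_k'(1)}{f_k(1)}=\frac{m'}{1+a-a\zeta}.\tag{9}$$

The quantity $k-f_k'(1)/f_k(1)$ is the mean of $d$ under the weights in (1). It increases strictly from $ka/(1+a)$ to $k$ as $b$ goes from $a$ to $\infty$. So (9) has a unique continuous solution $b(a)\ge a$ on $(0,\bar a]$, where $\bar a$ is the smallest root of $a\zeta(a)/(1+a)=q$. Moreover $b(\bar a)=\bar a$.

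Take $j=a\zeta\rho_0$, so that $j+m'=(1+a)\rho_0$. If $\zeta<1$, stationarity in (2) reads

$$j=\sum_{v\notin U}\frac{\ell_v\,p\,\zeta^{\ell_v}}{1-p\zeta^{\ell_v}} .\tag{10}$$

Under $\mathbb Q$, draw the schedule by conditioning each bit outside $U$ not to be erased with a mark below $\zeta$. The interpretation of $W_j$ gives

$$W_j(\omega)\ge\zeta^j\,\Theta(\zeta)\,\mathbb Q(\omega).\tag{11}$$

*Step 3: the typical tilted trajectory.* The estimates in this step hold with $\mathbb Q$-probability tending to 1, uniformly until the process stops.

The identity $f_d'=df_{d-1}$ shows that, apart from pivots, each term $f_d'/f_d$ of $\rho$ has zero drift. A pivot lowers $\rho$ by $1/(\theta+a)$. If $i$ counts the steps made, $(\theta+a)\rho+i$ is therefore a martingale with at most $n$ bounded jumps. It follows that

$$(\theta+a)\rho=g_i+o(N).$$

For $i\le m'$, the rate $\rho$ is thus of order $N$, and

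$$\log(\rho/\rho_0)=-\sum_{i'\in\Pi,\ i'\le i}1/g_{i'}+o(1).$$

When the current mark is $y\in[\zeta,1]$, the law of large numbers gives $g_i=R(y)+o(N)$, where

$$R(y)=j+\sum_{v\notin U}\frac{\ell_v\,p\,(y^{\ell_v}-\zeta^{\ell_v})}{1-p\zeta^{\ell_v}} .$$

By (10), the marks have density $R(y)\,dy/y$ on $(\zeta,1)$. Hence $\rho=\rho_0y+o(N)$ and $\theta+a=g_i/(\rho_0y)+o(1)$, with $y=1$ while received bits are processed. The limit of $\theta+a$ is a continuous, strictly decreasing function of $i/N$, and it equals $a$ at $i=m'$. Unless it stops, the process therefore makes $m'+o(N)$ steps.

Checks with more than $\tau$ sockets are untouched by pivots and evolve independently. A check of degree $k$ has $d>\tau$ sockets at time $\theta$ with probability $\binom kd(1-\theta)^{k-d}f_d(\theta)/f_k(1)$. Let $H(\theta)$ be the expected number of sockets in such checks. At mark $y$, the number of sockets in light checks is then $Ns_a(y)+o(N)$, where

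$$Ns_a(y)=m+R(y)-j-H\!\left(\frac{R(y)}{\rho_0y}-a\right).$$

The minimum $s(a)=\min_{\zeta\le y\le1}s_a(y)$ is continuous on $(0,\bar a]$. As $a\to0$, we have $H(0)=n-\rho_0-O(a)N$ and $\rho_0\le m'$. Hence $s(a)\le s_a(\zeta)\le O(a)$.

*Step 4: conclusion.* Suppose first that $s(\bar a)>0$. By continuity, some $a$ has $0<s(a)<\epsilon/2$. With $\mathbb Q$-probability tending to 1, the tilted decoder does not stop, makes $m'+o(N)$ steps, and has a history that implies $\mathcal E_\epsilon$.

For a history of length $m'$, insert $\pi_j\le1$, $F_{\mathfrak h}(0)\le b^m$ and (11) into (7). Our $j$ selects the dominant term of $\Gamma(\zeta)$, so

$$\mathbb P(\omega,\mathfrak h)\ge e^{-o(N)}B(U)\,\mathbb Q(\omega,\mathfrak h).$$

The computation of Section III.A applies to any other length $i$ near $m'$, with the products running up to $i$ and the last exponential variable having rate $g_{i+1}$. Since $j$ and $m$ are of order $N$, the ratio changes by $e^{O(|i-m'|)}$. We keep the most likely length. Then $\mathcal E_\epsilon$ occurs, with $U$ erased and listed last, with probability at least $e^{-o(N)}B(U)$.

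If instead $s(\bar a)\le0$, take $a=b=\bar a$, for which $j=m$. All sockets now have the same rate, so histories have their original law given the schedule. By Step 3, they imply $\mathcal E_\epsilon$ with $\mathbb Q$-probability tending to 1. By (11),

$$\mathbb P(\omega)\ge p^{|U|}\zeta^m\Theta(\zeta)\,\mathbb Q(\omega)=e^{o(N)}B(U)\,\mathbb Q(\omega),$$

and the same conclusion follows.

These events are disjoint for different sets $U$ of the given profile. Summing gives $\mathbb P(\mathcal E_\epsilon)\ge e^{-N\Lambda(\mathbf u)-o(N)}$. With (8) and $\epsilon\to0$, this proves Theorem 1. ∎

## IV. Cavity equations for regular codes

From now on, $\tau=1$, all bits have degree $\ell\ge3$, and all checks have degree $k>\ell$. Put $L=\ell-1$ and $K=k-1$, and assume

$$p<p_d=\min_{0<\zeta\le1}\frac{1-(1-\zeta)^{1/K}}{\zeta^L}.$$

For $\zeta\in(0,1)$, define $r,a,t,b$ by

$$r=\frac\zeta{1-\zeta},\qquad a=\frac{p\zeta^L}{1-p\zeta^L},\qquad t=(1+b)^K-1,\qquad t-Kb=r-Ka.\tag{12}$$

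Since $p<p_d$, we have $r>(1+a)^K-1$. Thus $b>a$ is uniquely determined, and $t>r$. Set

$$Z=f_k=1+a+r+bt,\qquad u(\zeta)=bt/Z .$$

The system is closed by the equation

$$a/b=(r/t)^L.\tag{13}$$

Let $\zeta_*$ be the unique root of $1-p\zeta^L=L(1-\zeta)$ in $(0,1)$, and put $u_*=u(\zeta_*)$.

**Proposition 1.** *Equation (13) has at most one root in $(\zeta_*,1)$, and it has one if $LKa\ge r$ at $\zeta_*$. When the root exists, let $u_p$ be the value of $u$ there, and put*

$$E(p)=\Big(L-\frac\ell k\Big)\log Z-L\log(1+r)+\log(1+a).\tag{14}$$

*Then $E_{\rm av}(p,\sigma)=E(p)$ for $u_*\le\sigma<u_p$.*

| $p$ | 0.4087 | 0.3769 | 0.3476 | 0.3213 | 0.2888 |
|---|---|---|---|---|---|
| $u_p$ | 0.201 | 0.198 | 0.194 | 0.187 | 0.175 |
| $E(p)$ | 0.0007 | 0.0044 | 0.0107 | 0.0187 | 0.0316 |

*Table 1. Rounded values of (14) for $\ell=3$, $k=6$, where $p_d\approx0.4294$.*

*Proof of all claims except $E_{\rm av}\le E$.* For $\zeta>\zeta_*$ we have $d\log a/d\log r=L(1+a)/(1+r)<1$. So $a/r$ decreases, $r-Ka$ and $b$ increase, and $b/t$ decreases. Both factors in

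$$\frac u{1-u}=\frac{bt}{t-Kb}\cdot\frac{r-Ka}{1+a+r}$$

increase, the first because $\binom K{d+1}/\binom Kd$ decreases in $d$. Hence $u(\zeta)$ increases from $u_*$ to 1.

With $a$ as in (12), $\zeta$ is the maximizer of $\phi$, and

$$\max_\zeta\phi=-Lh(u)+u\log\frac p{b^\ell}+\frac\ell k\log f_k-(1-u)\Big[\log(1+a)+L\log\Big(1+\frac a{1+r}\Big)\Big].\tag{15}$$

Along the curve (12), with $u=u(\zeta)$, direct differentiation gives

$$\partial_a\phi=\partial_b\phi=0,\qquad\partial_u\phi=\psi:=\log\frac{at^L}{br^L}.$$

Put $z=r/t$ and $S(z)=1+z+\dots+z^{L-1}$. Since $t-r=K(b-a)$, the sign of $\psi$ is that of each of

$$\frac{Kb}{t}S(z)-1,\qquad\frac{Ka}{r}S(1/z)-1.\tag{16}$$

If $\psi\le0$ at one point, then $\psi<0$ at every later point: use the first expression if $z$ has decreased, and the second otherwise. Also, $\psi<0$ near $\zeta=1$, and $\psi>0$ wherever $LKa\ge r$. This proves the claims about the root.

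The potential along the curve is therefore largest at the root, where it equals $-E(p)$. So $\Lambda(u)\ge E(p)$ for $u\ge u_*$, and Theorem 1 gives $E_{\rm av}\ge E$. ∎

The reverse inequality is proved in the next section. We note from (16) that, at the root,

$$\lambda:=LKa/r<1,\qquad t\le LKb.\tag{17}$$

**Theorem 2.** *For every $\epsilon>0$ there is $\ell_0$ with the following property. If $\ell\ge\ell_0$, $\ell<k\le e^{\ell/10}$ and $\epsilon p_d\le p<p_d$, then the root in Proposition 1 exists, and*

$$-\frac1N\log\mathbb P_\xi(N_c>0)\longrightarrow E(p)$$

*in probability over the code. Moreover, $E_{\rm typ}(p)=E_{\rm av}(p,1/k)=E(p)$.*

The degrees stay fixed as $N\to\infty$, so (14) is exact at finite connectivity.

## V. From average to typical codes

### A. Planting a failure

Assume that the root exists. Following the construction of cores from their messages in [11], we label each edge by its bit-to-check and check-to-bit messages, with 1 standing for an erasure. A *star* consists of the labels around a node, together with the erasure state if the node is a bit. It is *valid* if the outgoing messages follow from the incoming ones by the BP rules.

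Give the labels $(00,01,10,11)$ the weights

$$X=(1,1,a,b),\qquad Y=(1,r,1,t).$$

Draw valid check stars with weight $\prod X$, and valid bit stars with weight $\mathbb P(\xi_v)\prod Y$. At a check, summing over all sockets but one gives $(1,\ Ka+t-Kb,\ 1,\ t)=Y$. At a bit it gives $(\Upsilon,\Upsilon,pr^L,pt^L)=\Upsilon X$, where $\Upsilon=(1+r)^L/(1+a)$. Both stars thus have the edge marginal $\mu=XY/Z$, and they define a Markov process on the $(\ell,k)$-regular tree.

The *planted law* $\nu$ draws all stars independently, conditions on the label counts $n_\gamma$ being equal on the two sides, and matches equal labels uniformly. The conditioning event has probability at least $N^{-O(1)}$. Indeed, replacing a single star can exchange one label 00 with 01, one 00 with 10, or one 01 with 11, so rounding errors in the star counts can be corrected. Consequently,

$$\nu(\mathcal C,\xi,\text{labels})\ \propto\ \mathbb P(\xi)\prod_\gamma\frac{\mu_\gamma^{n_\gamma}}{n_\gamma!},\qquad n!\,\nu(\mathcal C,\xi,\text{labels})\le\mathbb P(\xi)\,e^{NE(p)+o(N)}.\tag{18}$$

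The bound uses the star normalizations $Z$ and $Z\Upsilon$. Call a sample *good* if its neighborhood frequencies are within $o(1)$ of those of the tree process, up to a radius tending to infinity. If these rates are slow enough, then $\nu(\text{good})\to1$.

On the tree, consider a bit that sends 0 to its parent. Its erasure state and its $L$ other incoming messages are independent Bernoulli variables with parameters $p,\zeta,\dots,\zeta$, conditioned not to be all 1. Now run BP from all-erasure messages. Write $(1-\zeta_T)/(1-\zeta)$ for the probability that a check message labelled 0 has been recovered after $T$ iterations. Then

$$\zeta_0=1,\qquad1-\zeta_{T+1}=(1-\zeta)\left(\frac{1-p\zeta_T^L}{1-p\zeta^L}\right)^K .$$

The logarithmic derivative of $(1-y)/(1-py^L)^K$ has the sign of $LKa(y)/r(y)-1$. This is negative on $[\zeta,1)$, by (17) and the monotonicity of $a/r$. Hence $\zeta_T\to\zeta$. Messages labelled 1 are never recovered, so BP converges to the labels.

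A pair $(\mathcal C,\xi)$ therefore determines a good labelling up to $o(N)$ edges, and admits only $e^{o(N)}$ of them. In a good labelling, the bits labelled 11 form an erased stopping set $U$ of size $u_pN+o(N)$. Summing (18) gives $E_{\rm av}(p,\sigma)\le E(p)$ for $\sigma<u_p$. This completes the proof of Proposition 1.

### B. The planted code is almost uniform

We say that there is *no reconstruction* if, on the tree, the label of an edge is asymptotically independent of all labels at large distance. Without hard constraints, this is known to imply that the process is realized on typical regular graphs (see [12], and [13] for related criteria). Our constraints are hard, so we argue directly.

**Lemma 2.** *If there is no reconstruction, the relative entropy of the planted code with respect to the uniform code is $o(N)$.*

*Proof.* Take two random edges and balls of a large fixed radius around them. With high probability these are disjoint trees. Condition on the code and on all stars outside the balls. By (18) and $n_\gamma/n\to\mu_\gamma$, the law inside is asymptotically that of two tree processes given their boundaries. The law of the two labels given the code therefore tends to $\mu\otimes\mu$ in probability.

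Reveal the partners of the bit sockets in random order. After $s$ steps, let $e$ be the next socket and $e'$ a uniform unmatched check socket. Let $n'$ be the number of unmatched check sockets with the label of $e$, and set

$$\chi=\frac{n-s}{n'}\,\mathbf 1\{e\text{ and }e'\text{ have the same label}\}.$$

Its conditional mean $\bar\chi$, given $e$, $e'$ and the revealed edges, is the density of the partner of $e$ with respect to the uniform law. By the chain rule, the relative entropy is $\sum_s\mathbb E[\bar\chi\log\bar\chi]$.

As there are four labels, $\mathbb E\chi^2\le4$, so each term is at most $\log4$. For $s\le(1-\delta)n$, the ratio $n'/(n-s)$ tends to the $\mu$-probability of the label. Conditioning first on the whole code then shows that $\bar\chi\to1$ in probability. By uniform integrability these terms tend to 0. Finally let $\delta\to0$. ∎

Let $\mathcal G$ be the set of codes with $n!\,\nu(\mathcal C,\text{good})\ge1/4$. Then $\nu(\mathcal G)\ge3/4-o(1)$. If there is no reconstruction, Lemma 2 shows that $\mathcal G$ has uniform probability $e^{-o(N)}$.

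Maurey's inequality [14] states that a uniform matching is within $C\sqrt n\,(\sqrt{\log(1/\pi)}+s)$ edges of any given set of probability $\pi$, except with probability $e^{-s^2}$. Here $C$ is an absolute constant. Together with (18), it gives the following consequence of no reconstruction.

> **(P)** With high probability, a uniform code $\mathcal C$ differs in $o(N)$ edges from a code $\mathcal C'$ for which the noises admitting a good labelling have total probability at least $e^{-NE(p)-o(N)}$.

## VI. Large connectivities

We now prove Theorem 2. Put $u_0=(\log\ell)/k$. In the estimates of parameters, asymptotic notation refers to $\ell\to\infty$, uniformly over the stated range. The positive constants $c,C$ depend only on $\epsilon$.

### A. The root

Taking $1-\zeta=1/(\ell\log\ell)$ in the formula for $p_d$ gives $p_d\le(1+o(1))u_0$. Conversely, the numerator is at least $(1-o(1))u_0$ if $1-\zeta\le(\log\ell)^2/\ell$. Otherwise the ratio is at least $\zeta^{1-L}/K\gg u_0$. Hence $p_d\sim u_0$.

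At $\zeta_*$ we have $r\sim\ell$ and $a=a_*\sim p/e$. Then (12) gives $b\sim u_0$ and $t=r+O(\log\ell)$, so that

$$u_*\sim u_0,\qquad\ell(1-u_*)^K\to1.$$

Since $LKa/r\to\infty$ at $\zeta_*$, the root exists. By monotonicity and (17), it satisfies

$$b\sim u_0,\qquad a\ge cu_0,\qquad t>r\ge L-1,\qquad(r/t)^L\ge c.\tag{19}$$

### B. Upper bound on the error probability

For any $b>0$, the expected number of stopping sets of size $uN$ is at most $(n+1)e^{N\beta}$, where

$$\beta=-Lh(u)-\ell u\log b+\tfrac\ell k\log[(1+b)^k-kb].$$

For $u\le k^{-2}$, the choice $b=\sqrt{u/k}$ gives

$$\beta\le u\big[(\tfrac\ell2-1)\log u+\tfrac\ell2\log k+\ell\big]\le\tfrac\ell5u\log u .$$

For $k^{-2}\le u\le k^{-1}$, the choice $b=u/(1-u)$ gives $\beta\le u[1+2\log k-\ell/e]<0$. Summing over sizes shows that, with high probability, no nonempty stopping set has fewer than $N/k$ bits.

Next let $1/k\le u\le u_*$. Put $\kappa=\ell(1-u)^K\ge1-o(1)$ and $E^+=p_d\log(p_d/p)=O(u_0)$. Take $b=u/(1-u)$ in (15), and fix a small $\delta>0$.

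If $u\le(1-\delta)u_0$, let $a\to0$. This gives

$$\Lambda(u)\ge u\kappa-u\log(ep/u)\ge\ell^{\delta-o(1)}/k-p\gg u_0 .$$

If $u>(1-\delta)u_0$, take $a=a_*$. The last bracket in (15) is then $(2+o(1))a_*$, and

$$\Lambda(u)\ge-u\log(ep/u)+\kappa(u-a_*)+(2-o(1))a_*\ge E^++p/e-C\delta u_0 .$$

For $\delta$ small, we conclude that $\Lambda\ge E^++cu_0$ on $[1/k,u_*]$.

At any noise level $p'>p_d$, decoding fails with high probability, and the core then has at least $N/k$ bits. Changing the noise from $p$ to $p'$ costs the Kullback–Leibler divergence $D(p'\|p)$ per bit. Therefore $E_{\rm av}(p,1/k)\le D(p_d\|p)\le E^+$.

The minimum in (4) is thus attained beyond $u_*$, and $E_{\rm av}(p,1/k)=E(p)$. By Markov's inequality and the absence of small stopping sets, with high probability

$$\mathbb P_\xi(N_c>0)\le e^{-NE(p)+o(N)}.\tag{20}$$

### C. Absence of reconstruction

Cut the tree around a central edge, so that each leaf is an edge whose lower end, a bit, has been removed. A valid configuration then has weight $\mathbb P(\xi)\prod_{\rm leaves}X$.

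Split the weight $b$ of the label 11 as $a+(b-a)$. A leaf now has one of three *types* $0,1,2$, with weights $1,a,b-a$. Type 0 sends 0 upwards. Types 1 and 2 send 1, and type 2 is also required to receive 1. Types propagate upwards as follows.

- A check has type 0 if all its children do. It has type 2 if one child has type 2 and all the others have type 0. Otherwise it has type 1.
- A bit has type 0 if it is received or has a child of type 0. Otherwise it takes the largest type among its children.

By induction, the requirements at the leaves amount to two constraints. No bit of type 0 has a child of type 2, and the two types meeting at the central edge are not 0 and 2.

Consider a subtree conditioned only on its internal constraints. By (12) and (13), its top type has law proportional to $(1,a,b-a)$ for a bit and to $(1,r,t-r)$ for a check. Let $x=(x_0,x_1,x_2)$ and $\hat x$ be the corresponding conditional laws given the leaf types. Let $w$ and $\hat w$ be the sums of the variances of their coordinates. We use the Efron–Stein inequality: the variance of a function of independent variables is at most the sum of its expected variances in each variable.

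When all children of a bit have type 1, its erasure state is still Bernoulli$(p)$. Hence $\mathbb E[x_0(1-x_0)]\ge(1-p)\,\mathbb Ex_1$ above the leaves. With (19),

$$M:=\mathbb Ex_0^2\le\frac{1-(1-p)a}{1+b},\qquad M^{K-3}\le C\ell^{-1-c}.$$

At a check, the children are independent, and

$$\hat x_0=\prod_ix_0^i,\qquad\hat x_2=\sum_ix_2^i\prod_{i'\ne i}x_0^{i'} .$$

These expressions are linear in each child, with coefficients of mean square at most $(1+Kb)^2M^{K-3}$. So

$$\hat w\le Ck(\log\ell)^2\ell^{-1-c}\,w.\tag{21}$$

At a bit, $x_s=A_s/\Omega$ for $s=1,2$, where

$$A_1=p\prod_i\hat x_1^i,\qquad A_2=p\prod_i(1-\hat x_0^i)-A_1,\qquad\Omega=\prod_i(1-\hat x_2^i)+A_2 .$$

The product law of the children is reweighted by $\Omega/\bar\Omega$, where $\bar\Omega=\mathbb E\Omega\ge(r/t)^L\ge c$. The variable $\Delta=A_s-\Omega\,\mathbb Ex_s$ is centered under the product law, and $|\Delta|\le\Omega$. Therefore

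$$\operatorname{Var}x_s=\frac1{\bar\Omega}\,\mathbb E\frac{\Delta^2}{\Omega}\le\frac{\mathbb E\Delta^2+\mathbb E\big[|\Delta|\,|\Omega-\bar\Omega|\big]}{\bar\Omega^2}.$$

Efron–Stein gives $\operatorname{Var}\Omega\le C\ell\hat w$ and $\mathbb E\Delta^2\le C\ell u_0^2\hat w$. The new value of $w$ is thus at most $C\ell u_0\hat w$. With (21), each generation multiplies $w$ by at most $C(\log\ell)^3\ell^{-c}<1$. The central label is therefore asymptotically independent of the types at a large depth $d$.

It remains to pass from types to labels. Place the leaves at a depth $d'\gg d$, counted in generations. Given the types at depth $d$, the erasure states and types below are independent of the central label. They determine the upward messages at the leaves.

They also determine the downward messages, unless one of these is copied along a path from depth $d$. Along such a path, every check has all its other children of type 0, and every bit is erased with all its other children of nonzero type. Edges of type 2 are known to receive 1, so only paths of constant type 0 or constant type 1 matter. Both kinds branch with mean $LKa/r=\lambda<1$ per generation. They die out as $d'\to\infty$, and there is no reconstruction. Statement (P) follows.

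### D. Repairing the stopping set

The set $U$ of a good labelling is a stopping set of $\mathcal C'$. We complete it to a stopping set of $\mathcal C$.

Call a check *0-safe* if it has at least two sockets in $U$. Call it *$(J+1)$-safe* if it is $J$-safe, or if it has two bits all of whose other checks are $J$-safe. By induction, a $J$-safe check has a *completion*: a set of at most $(2\ell)^J$ bits which, added to $U$, gives at least two sockets to this check and to every check touching the completion.

On the tree, we test safety using descendants only. Let $\delta_J$ be the probability that a bit sending 0 has a child that is not $J$-safe. Before the conditioning described in Section V.A, each child fails to be 0-safe with probability $(1+Ka)/(1+r)\le2/L$. Hence

$$\delta_0\le(1+a)\big[1-(1-2/L)^L\big]\le0.9 .$$

A check that is not 0-safe has at least $K-1$ children sending 0. It therefore fails to be $(J+1)$-safe with probability at most $K\delta_J^{K-2}$. Thus $\delta_{J+1}\le2LK\delta_J^{K-2}\le\delta_J^2$, and the proportion of checks that are not $J$-safe decays doubly exponentially in $J$. For fixed $J$, the same bound holds in $\mathcal C'$ and in $\mathcal C$, up to terms vanishing as $N\to\infty$.

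Call a check of $\mathcal C$ *bad* if it is not $J$-safe or if one of its edges was changed. Add to $U$ all bits of the bad checks. Then add a completion for every other check touching these bits. The result is a stopping set of $\mathcal C$, obtained with at most $k[1+\ell(2\ell)^J]$ new bits per bad check. Letting $J\to\infty$ slowly, only $o(N)$ bits are added.

Each noise counted in (P) thus becomes a failure for $\mathcal C$ after $o(N)$ further erasures. This map is at most $e^{o(N)}$-to-one and changes probabilities by a factor $e^{o(N)}$. Hence $\mathbb P_\xi(N_c>0)\ge e^{-NE(p)-o(N)}$ with high probability, matching (20). Since $p^N\le\mathbb P_\xi(N_c>0)\le1$, convergence in probability implies convergence in mean. Theorem 2 is proved. ∎

## VII. Discussion

Theorem 1 settles the average form of the question left open in [3], for failures of linear size and at all noise levels. The same formula gives the upper large deviations of cores in percolated random graphs and hypergraphs whose degrees satisfy its assumptions.

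For typical codes the answer is less complete. When all bit degrees are at least 3, there is $\sigma_0>0$ such that, with high probability, no nonempty stopping set has fewer than $\sigma_0N$ bits [9]. Markov's inequality then bounds the block error probability by $\exp[-NE_{\rm av}(p,\sigma_0)+o(N)]$. We have proved a matching bound only under the assumptions of Theorem 2.

Some restriction is to be expected. At very low noise, the exponent is governed by the smallest stopping sets of the code. In irregular ensembles, the average can also be dominated by codes with unusual degree correlations. The typical exponent in these two situations is not determined here.
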